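# Residual Weighted Learning Is Minimax Optimal for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual weighted learning (RWL) estimates an individualized treatment rule by minimizing a penalized smoothed ramp loss over a reproducing kernel Hilbert space. Zhou et al. (2017) bounded its excess risk by $n^{-\beta/(2\beta+1)}$ when the approximation error is $O(\lambda^\beta)$. We determine the optimal rate and show that the same estimator attains it. Under the original assumptions the bound improves to $n^{-\beta/(1+\beta)}$. Under a margin condition with exponent $\alpha$ it improves to $n^{-\beta(1+\alpha)/(1+\alpha+\beta)}$. More generally, for each bounded kernel, the minimax excess risk is given by one equation involving the Kolmogorov widths of the kernel. The upper bound for RWL and the lower bound for all procedures differ by a factor that depends only on $\alpha$. No eigenvalue or entropy condition is assumed, the approximation error need not decay polynomially, and no logarithmic factor is lost. We solve the equation for linear, Matérn and Gaussian kernels, and extend the upper bound to estimated residuals and validated tuning parameters.

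## 1 Introduction

A treatment that helps one patient may not help another. An individualized treatment rule (ITR) therefore chooses between treatments on the basis of baseline covariates. An estimated rule is judged by its excess risk, the mean outcome lost by following it instead of the best rule.

Zhao et al. (2012) estimated ITRs by outcome weighted classification with the hinge loss. Zhou et al. (2017) replaced the outcomes by residuals and the hinge loss by a bounded, smooth, nonconvex loss, and called the method residual weighted learning (RWL). Their main theorem gives the rate $n^{-\beta/(2\beta+1)}$, where $\beta\in(0,1]$ is the exponent of the approximation error. That result leaves three gaps. First, the rate is never faster than $n^{-1/3}$, even when most patients have a clear treatment effect. Second, it does not reflect the complexity of the kernel. Third, it has no matching lower bound.

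Wang (2026) extended the analysis to a large family of losses and to Matérn kernels, with rates up to $n^{-1/2}$ for convex losses and $n^{-1/3}$ for bounded nonconvex losses. For the hinge loss in classification, faster rates are known under the margin condition of Tsybakov (2004). They rest on entropy estimates for the kernel, and for Gaussian kernels they carry an extra logarithm or small power of $n$ (Steinwart and Scovel 2007; Steinwart and Christmann 2008; Hamm and Steinwart 2021). Minimax theory is well developed for classes of rules with finite VC dimension (Massart and Nédélec 2006; Kitagawa and Tetenov 2018), and Hanneke et al. (2026) recently closed the logarithmic gap there under the margin condition. However, the signs of the functions in a kernel ball usually have infinite VC dimension.

In this article we find the minimax rate kernel by kernel. Let $D(u)$ be the dimension defined in Section 2.2 from the widths of the kernel, and let $u(r)$ be the squared norm that the approximation assumption allows for reaching accuracy $r$. The minimax excess risk is the solution of
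$$
r\asymp\left\{\frac{D(u(r))}{n}\right\}^{(1+\alpha)/(2+\alpha)},
$$
and RWL attains it. To our knowledge, such a characterization was not previously available for this model, either for ITRs or for ordinary classification.

The proofs draw on several earlier ideas. Belkin (2018) bounded shattering dimensions of kernel balls by finite-dimensional approximation, and Takhanov (2026) used Kolmogorov widths in kernel regression. Mendelson and Schechtman (2004) studied shattering by linear functionals through convex geometry. Srebro et al. (2010) showed that a smooth loss localizes Rademacher averages, at the cost of powers of $\log n$. Larsen and Schalburg (2025) removed a superfluous $\log n$ from margin bounds for halfspaces. Splitting the covariate space by noise level in order to remove a logarithm appears in Hanneke et al. (2026). We also rely on the chain rule of Maurer (2016).

Our contributions are the following. (1) We bound the local Rademacher average of the smoothed ramp loss in terms of $D$, with no factor depending on $n$. (2) We deduce an excess risk bound that improves the main theorem of Zhou et al. (2017) for every $\beta$. (3) We prove a matching lower bound for each kernel, with the same dependence on the residual second moment and on the constants in the assumptions. (4) We allow residuals fitted on the same sample, and tuning by validation.

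Section 2 reviews RWL and introduces $D$. Section 3 gives the upper and lower bounds. Section 4 treats estimated residuals and tuning, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Residual Weighted Learning

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ has law $\mu$ on a Borel set $\mathcal X\subset\mathbb R^p$, the treatment is $A\in\{1,-1\}$, and $R$ is a bounded outcome, with larger values preferred. The probabilities $\pi(a,x)=P(A=a\mid X=x)$ are positive and known. Put
$$
\delta(x)=\mathbb E(R\mid X=x,A=1)-\mathbb E(R\mid X=x,A=-1).
$$
The Bayes rule is $d^*=\operatorname{sign}\delta$, with $\operatorname{sign}0=-1$. The excess risk of a rule $d$ is
$$
\Delta\mathcal R(d)=\mathbb E\big[|\delta(X)|\,\mathbb I\{d(X)\ne d^*(X)\}\big].
$$

Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(\cdot,x)$ and assume $C_K=\sup_x\|K_x\|_K<\infty$. A decision function $f=h+b$ is identified with the pair $(h,b)\in\mathcal H_K\times\mathbb R$. The smoothed ramp loss is
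$$
T(y)=\begin{cases}0,&y\ge1,\\(1-y)^2,&0\le y<1,\\2-(1+y)^2,&-1\le y<0,\\2,&y<-1.\end{cases}
$$
Fix a bounded measurable function $g$ and let $S=\{R-g(X)\}/\pi(A,X)$. With $\mathbb P_n$ the empirical measure, the RWL estimator $\hat f_\lambda$ minimizes
$$
\frac\lambda2\|h\|_K^2+\mathbb P_n\big[S\,T(Af(X))\big].\tag{1}
$$

Define $W=SAd^*(X)$ and $\ell_f=T(d^*f)$. Since $T(y)+T(-y)=2$,
$$
S\,T(Af(X))-S\,T(Ad^*(X))=W\ell_f(X),\qquad \mathbb E(W\mid X)=|\delta(X)|.\tag{2}
$$
The excess $T$-risk is therefore $\mathcal E(f)=\mathbb E[|\delta|\ell_f]$. Because $\ell_f\ge1$ wherever $\operatorname{sign}f\ne d^*$, we have $\Delta\mathcal R(\operatorname{sign}f)\le\mathcal E(f)$, as in Zhou et al. (2017, Theorem 3.2). The approximation error is
$$
\mathcal A(\lambda)=\inf_{h,b}\Big\{\frac\lambda2\|h\|_K^2+\mathcal E(h+b)\Big\}.
$$

### 2.2 The Width Dimension of a Kernel

**Definition 2.1.** For an integer $k\ge0$, let
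$$
w_k=\inf_{\dim V\le k}\ \sup_{x\in\mathcal X}\operatorname{dist}(K_x,V),
$$
where $V$ ranges over subspaces of $\mathcal H_K$. The *width dimension* of $K$ at level $u>0$ is
$$
D(u)=1+\inf_{k\ge0}\,(k+uw_k^2).
$$

The function $D$ is concave and nondecreasing, and
$$
1\le D(u)\le1+C_K^2u,\qquad D(Lu)\le LD(u)\quad(L\ge1).\tag{3}
$$
Write $\mathcal F_u=\{h+b:\|h\|_K^2\le u,\ b\in\mathbb R\}$ and $\Gamma_K=\sup_{x,x'}\|K_x-K_{x'}\|_K$. The next two lemmas show that $D(u)$ measures the size of these classes from above and from below. Throughout, the $\varepsilon_i$ are independent uniform signs.

**Lemma 2.2.** *Let $\eta\in(0,1/2)$, $x_1,\dots,x_n\in\mathcal X$, $\xi\in\mathbb R^n$ and $\mathcal G\subset\mathcal F_u$. Then*
$$
\mathbb E\sup_{f\in\mathcal G}\Big|\sum_i\varepsilon_i\xi_i\ell_f(x_i)\Big|
\le C_\eta\sqrt{D(u)}\,\Big(\sum_i\xi_i^2\Big)^{\eta}\Big(\sup_{f\in\mathcal G}\sum_i\xi_i^2\ell_f(x_i)\Big)^{1/2-\eta},
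$$
*where $C_\eta$ depends only on $\eta$.*

The bound is localized by the loss. A small loss says nothing about the size of $f$ where $d^*f\ge1$, so the usual bounds for $L_2$-localized kernel balls do not apply.

**Lemma 2.3.** *If $u\Gamma_K^2>2$, there are distinct points $x_0,\dots,x_m$, with $m\ge D(u)/26$, such that every vector in $\{1,-1\}^{m+1}$ equals $(f(x_0),\dots,f(x_m))$ for some $f\in\mathcal F_{2u}$.*

## 3 Theoretical Properties

We use two conditions, with constants $0<\tau\le M_2\le M_0$ and $0\le\alpha<\infty$.

**(C1)** Almost surely, $|S|\le M_0$ and $\mathbb E(S^2\mid X)\le M_2^2$.

**(C2)** For all $t>0$, $\mu(|\delta|\le t)\le(t/\tau)^\alpha$.

The choice $M_2=M_0$, $\alpha=0$ is the setting of Zhou et al. (2017). Requiring $\tau\le M_2$ loses nothing, since $|\delta|\le M_2$ by (2). Put
$$
\vartheta=\frac{\alpha}{1+\alpha},\qquad \zeta=\frac{1+\alpha}{2+\alpha}=\frac1{2-\vartheta},\qquad \omega(r)=\min\{1,(r/\tau)^\vartheta\}.
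$$
The symbol $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$. Their values may change between occurrences.

### 3.1 Excess Risk

**Theorem 3.1.** *Assume (C1) and (C2). Let $\lambda,r,N>0$ satisfy $\mathcal A(\lambda)\le r$, $D(r/\lambda)\le N$, and*
$$
nr^2\ge M_2^2\,\omega(r)N,\qquad nrM_2\ge M_0^2N.\tag{4}
$$
*Then for every $L\ge1$, with probability at least $1-e^{-\sqrt L N}$,*
$$
\Delta\mathcal R(\operatorname{sign}\hat f_\lambda)\le C_\alpha Lr.
$$
*In particular, $\mathbb E\,\Delta\mathcal R(\operatorname{sign}\hat f_\lambda)\le C_\alpha r$. The same holds for any estimator that minimizes (1) to within $r$.*

The first inequality in (4) determines the rate. The second, which alone involves $M_0$, is of lower order. Thus $g$ affects the leading term through $\mathbb E(S^2\mid X)$. This moment is minimized by
$$
g(x)=\pi(-1,x)\,\mathbb E(R\mid x,A=1)+\pi(1,x)\,\mathbb E(R\mid x,A=-1).
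$$
This is the choice of Zhou and Kosorok (2017), and under equal allocation it is that of Zhou et al. (2017).

### 3.2 Convergence Rate

The crude bound $D(u)\le1+C_K^2u$ already gives the following.

**Proposition 3.2.** *Assume (C1) and (C2). Let $\beta\in(0,1]$ and $\lambda_n=n^{-(1+\alpha)/(1+\alpha+\beta)}$, and suppose that $\mathcal A(\lambda_n)\le c\lambda_n^\beta$. For every $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\Delta\mathcal R(\operatorname{sign}\hat f_{\lambda_n})\le\tilde c\,\Big\{n^{-\frac{\beta(1+\alpha)}{1+\alpha+\beta}}+(t/n)^{\zeta}\Big\},
$$
*where $\tilde c$ depends only on $c,\beta,\alpha,\tau,M_0,M_2$ and $C_K$.*

For $\alpha=0$ this replaces the rate $n^{-\beta/(2\beta+1)}$ of Zhou et al. (2017, Theorem 3.7) by $n^{-\beta/(1+\beta)}$, with no added assumption.

The kernel may depend on $n$. Suppose that $\mathcal X$ is the unit ball and that the geometric noise exponent, as defined in that paper, is $q$. By its Lemma 3.9, the kernel $\exp(-\sigma^2\|x-x'\|^2)$ with $\sigma=\lambda^{-1/((q+1)p)}$ has $\mathcal A(\lambda)\le c\lambda^{q/(q+1)}$. The rate $n^{-q/(3q+1)}$ obtained there thus becomes $n^{-q(1+\alpha)/\{q(2+\alpha)+1+\alpha\}}$. This exponent is known for Gaussian support vector machines, up to lower order factors (Steinwart and Christmann 2008, Chapter 8; Hamm and Steinwart 2021).

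### 3.3 Minimax Optimality

Let $\psi$ be an increasing bijection of $(0,\infty)$ such that $\psi(\lambda)/\lambda$ is nonincreasing, for example $\psi(\lambda)=c\lambda^\beta$. Let $\mathcal P$ be the set of distributions of $(X,A,R)$ that satisfy (C1), (C2) and
$$
\mathcal A(\lambda)\le\psi(\lambda)\quad\text{for all }\lambda>0.
$$
Define $r_n$ as the solution of
$$
\frac{nr^2}{\omega(r)}=M_2^2\,D\Big(\frac r{\psi^{-1}(r)}\Big),\tag{5}
$$
and put $\lambda_n=\psi^{-1}(r_n)$ and $u_n=r_n/\lambda_n$. The left side of (5) increases continuously from $0$ to $\infty$. The right side is continuous, positive and nonincreasing. Hence $r_n$ exists, is unique and tends to zero. The following is our main result.

**Theorem 3.3.** *Suppose that*
$$
r_n/\omega(r_n)\le M_2^3/M_0^2\qquad\text{and}\qquad u_n\Gamma_K^2>2.\tag{6}
$$
*Then, with the infimum taken over all estimated rules,*
$$
\frac{r_n}{832}\ \le\ \inf_{\hat d}\sup_{P\in\mathcal P}\mathbb E\,\Delta\mathcal R(\hat d)\ \le\ \sup_{P\in\mathcal P}\mathbb E\,\Delta\mathcal R(\operatorname{sign}\hat f_{\lambda_n})\ \le\ C_\alpha r_n.
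$$
*The lower bound holds already for trials with $\pi\equiv1/2$. The upper bound does not need the second part of (6).*

The constants do not depend on $K$, $p$, $\psi$, $\tau$, $M_0$, $M_2$ or $n$. Once $r_n\le\tau$, equation (5) reads
$$
r_n=\tau\Big\{\frac{M_2^2D(u_n)}{n\tau^2}\Big\}^{\zeta}.\tag{7}
$$

The first part of (6) holds for all large $n$. The second excludes a degenerate case: if $u\Gamma_K^2<2$, no function in $\mathcal F_{2u}$ takes both values $1$ and $-1$. For $\psi(\lambda)=c\lambda^\beta$ with $\beta<1$, it holds for every nonconstant kernel and all large $n$. For $\beta=1$ it reads $c\Gamma_K^2>2$, and then $r_n\asymp n^{-\zeta}$.

### 3.4 Linear, Matérn and Gaussian Kernels

**Proposition 3.4.** *Let $\psi(\lambda)=c\lambda^\beta$ with $0<\beta<1$, and keep $c,\beta,\alpha,\tau,M_0,M_2$ fixed. As $n\to\infty$, the minimax excess risk over $\mathcal P$ has the following order, which RWL attains.*

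*(a) For the linear kernel on the unit ball of $\mathbb R^p$, uniformly in $p$,*
$$
r_n\asymp\min\Big\{(p/n)^\zeta,\ n^{-\frac{\beta(1+\alpha)}{1+\alpha+\beta}}\Big\}.
$$

*(b) Suppose that $\mathcal X=[0,1]^p$ and that $\mathcal H_K$ is norm-equivalent to the Sobolev space $H^s$, $s>p/2$, as for a Matérn kernel. With $\rho=p/(2s)$,*
$$
r_n\asymp n^{-\frac{\beta}{\beta(2-\vartheta)+\rho(1-\beta)}}.
$$

*(c) For a Gaussian kernel of fixed width on a compact set with nonempty interior,*
$$
r_n\asymp\Big\{\frac1n\Big(\frac{\log n}{\log\log n}\Big)^p\Big\}^{\zeta}.
$$

Part (a) with large $p$ shows that the rate in Proposition 3.2 cannot be improved by any bound that depends on the kernel only through $C_K$. In the setting of (b), the entropy bound for the hinge loss in Steinwart and Christmann (2008, Theorem 7.23) has an additional term $\beta\rho\vartheta$ in the denominator of the exponent.

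## 4 Estimated Residuals and Tuning for RWL

If $g$ is fitted on independent data, Theorem 3.1 applies conditionally on those data. It may also be fitted on the same sample.

**Proposition 4.1.** *Suppose that (C1) holds for each of the fixed functions $g_1,\dots,g_J$, and let $\hat g$ be any data-dependent element of their convex hull. Then Theorem 3.1 holds for RWL computed with $\hat g$, provided that also $N\ge\log J$.*

When $\pi$ is bounded away from zero, this covers a weighted sample mean of the outcomes, with $J=2$. It also covers a linear fit on bounded covariates with coefficients restricted to an $\ell_1$ ball, with $J=2p+2$.

The tuning parameter can be chosen on a second sample. The argument is the standard one for hold-out selection (Massart 2007).

**Proposition 4.2.** *Assume (C1) and (C2). Let $d_1,\dots,d_J$ be fixed rules, and let $\hat d$ minimize $\mathbb P_n[S\,\mathbb I\{A\ne d(X)\}]$ among them. If $N\ge\max\{1,\log(2J)\}$ and $r$ satisfies (4), then*
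$$
\mathbb E\,\Delta\mathcal R(\hat d)\le3\min_j\Delta\mathcal R(d_j)+C_\alpha r.
$$

For example, fit RWL on a first sample of size $n$ for each $\lambda=2^{-j}$, $0\le j\le(\log n)^2$, and select on a second sample of size $n$. If $\psi(\lambda)=c\lambda^\beta$, this grid eventually meets $[\lambda_n/2,\lambda_n]$. For large $n$, Theorem 3.1 applies at such a point with $r=2^{1+\alpha}r_n$ and $N=2^{2+\alpha}D(u_n)$. The selected rule then has expected excess risk
$$
O\{r_n+(\log\log n/n)^\zeta\},
$$
without knowledge of $c,\beta,\alpha,\tau$ or the widths. The second term is negligible in cases (b) and (c) of Proposition 3.4.

## 5 Discussion

The slow rate previously known for RWL came from the analysis and not from the estimator. Suitably tuned, RWL is minimax optimal under its own approximation assumption, whichever bounded kernel is used.

Three limitations remain. Like the theorem it improves, our result concerns global or near-global minimizers of (1), and we do not show that the difference of convex algorithm finds one. The lower bound is a worst case over covariate distributions, so a particular distribution may permit a faster rate. Finally, the argument requires $\alpha<\infty$, and it does not determine the exact rate when $|\delta|$ is bounded away from zero.

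## APPENDIX A. Proofs

Besides symmetrization, the contraction principle and elementary concentration bounds, we use the following four results. Let $\gamma$ be a standard Gaussian vector and write $G(Y)=\mathbb E\sup_{y\in Y}\langle\gamma,y\rangle$.

**(F1)** Let $U\subset\mathbb R^n$ be a subspace of dimension at most $k$, where $k\ge1$, and let $c\in\mathbb R^n$. The sets $\{i:v_i+c_i>0\}$, $v\in U$, form a class of VC dimension at most $k+1$. For any probability measure $\nu$ and $\epsilon\in(0,1]$, this class has an $\epsilon$-net for the distance $\nu(I\triangle I')$ with log-cardinality at most $Ck\log(e/\epsilon)$ (Haussler 1995). Dudley's entropy integral then gives, for every $b\in\mathbb R^n$,
$$
\mathbb E\sup_{v\in U}\Big|\sum_i\gamma_ib_i\,\mathbb I(v_i+c_i>0)\Big|\le C\sqrt k\,\|b\|_2.
$$

**(F2)** (Maurer 2016, Theorem 2.) Let $Y\subset\mathbb R^n$ contain $0$, and let $\{\Phi_v\}$ be a family of maps $Y\to\mathbb R^n$ that are 1-Lipschitz for the Euclidean norm. Then
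$$
G\Big(\bigcup_v\Phi_v(Y)\Big)\le C\,G(Y)+C\operatorname{diam}(Y)\sup_{a\ne a'\in Y}\frac{\mathbb E\sup_v\langle\gamma,\Phi_v(a)-\Phi_v(a')\rangle}{\|a-a'\|_2}+G(\{\Phi_v(0)\}_v).
$$
The result is stated for finite sets and extends by monotone convergence.

**(F3)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann 1986; Ledoux and Talagrand 1991, Section 3.3.) For a seminorm $|\cdot|_*$ on a Euclidean space and $t>0$, the Euclidean unit ball has a $t$-net for $|\cdot|_*$ with log-cardinality at most $C(\mathbb E|\gamma|_*/t)^2$.

**(F4)** (Talagrand's inequality; Bousquet 2002.) Let $Z=\sup_\phi|(\mathbb P_n-P)\phi|$, over a countable class with $|\phi|\le B$ and $P\phi^2\le v$. With probability at least $1-e^{-x}$,
$$
Z\le C\big(\mathbb EZ+\sqrt{vx/n}+Bx/n\big).
$$

Separability of $\mathcal H_K$ reduces the empirical process suprema below to countable ones.

### Proof of Lemma 2.2

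Say that $\mathcal Y\subset\mathbb R^n$ has *order* $N\ge1$ if there are a subspace $U\subset\mathbb R^n$ containing the constant vectors, with $\dim U\le3N$, and Euclidean vectors $z_1,\dots,z_n$, with $\|z_i\|_2^2\le N$, such that every $y\in\mathcal Y$ has the form
$$
y_i=v_i+\langle\theta,z_i\rangle,\qquad v\in U,\quad\|\theta\|_2\le1.
$$
Deleting coordinates preserves the order. Applying $y_i\mapsto Ly_i+b$ with $|L|\ge1$ gives a set of order $L^2N$.

The set $\{(d^*(x_i)f(x_i))_i:f\in\mathcal G\}$ has order $D(u)$. To see this, choose $V$ with
$$
\dim V+u\sup_x\operatorname{dist}(K_x,V)^2\le D(u),
$$
and let $\Pi$ be the orthogonal projection onto $V$. Then $f(x)=b+(\Pi h)(x)+\langle h,(I-\Pi)K_x\rangle_K$. After multiplication by $d^*(x_i)$, the first two terms and the constant vectors span a space of dimension at most $\dim V+2\le3D(u)$. For the last term, take $z_i=\sqrt u\,d^*(x_i)(I-\Pi)K_{x_i}$, and let $\theta$ be the projection of $h/\sqrt u$ onto the span of the $z_i$.

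By symmetry, homogeneity and deletion of coordinates, assume that $\xi_i>0$ and $\sum_i\xi_i^2=1$. Put
$$
\nu(I)=\sum_{i\in I}\xi_i^2,\qquad \{y>t\}=\{i:y_i>t\},\qquad \kappa(t)=\min\{1,\max(t,0)\}.
$$
We first prove three lemmas about a set $\mathcal Y$ of order $N$.

**Lemma A.1.** *For every $B\subset\{1,\dots,n\}$,*
$$
\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_{i\in B}\varepsilon_i\xi_i\kappa(y_i)\Big|\le C\sqrt{N\nu(B)}.
$$

*Proof.* By deleting coordinates and rescaling $\xi$, it suffices to treat $B=\{1,\dots,n\}$. The operator $Z\theta=(\xi_i\langle\theta,z_i\rangle)_i$ has squared Hilbert–Schmidt norm at most $N$, so at most $N$ of its singular values exceed 1. Write $Z=Z_1+Z_2$, where $Z_1$ has rank at most $N$, and $Z_2$ has operator norm at most 1 and Hilbert–Schmidt norm at most $\sqrt N$.

Let $Y$ be the image of the unit ball under $Z_2$. Then $G(Y)\le\sqrt N$ and $\operatorname{diam}(Y)\le2$. Enlarge $U$ by the vectors $((Z_1\theta)_i/\xi_i)_i$ to a subspace $U'$ of dimension at most $4N$. Every vector $(\xi_i\kappa(y_i))_i$ now has the form
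$$
\Phi_v(a)=\big(\xi_i\,\kappa(v_i+a_i/\xi_i)\big)_i,\qquad v\in U',\quad a\in Y,
$$
and each $\Phi_v$ is 1-Lipschitz. With $c_i(t)=\{ta_i+(1-t)a_i'\}/\xi_i$,
$$
\Phi_v(a)_i-\Phi_v(a')_i=(a_i-a_i')\int_0^1\big[\mathbb I\{v_i+c_i(t)>0\}-\mathbb I\{v_i+c_i(t)>1\}\big]dt.
$$
Also $\Phi_v(0)_i=\xi_i\int_0^1\mathbb I(v_i>t)\,dt$. Applying (F1) under the integrals bounds the last two terms of (F2) by $C\sqrt N$. Hence $G(\bigcup_v\Phi_v(Y))\le C\sqrt N$.

This set contains $0$, so inserting absolute values costs at most a factor 2. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, which completes the proof. ∎

**Lemma A.2.** *For $\epsilon\in(0,1]$ there is a family $\mathcal C$ of index sets, with $\log|\mathcal C|\le CN\log(e/\epsilon)$, such that every $y\in\mathcal Y$ has an $I\in\mathcal C$ with*
$$
\nu(\{y>1\}\setminus I)+\nu(I\setminus\{y>0\})\le\epsilon.
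$$

*Proof.* Let $q=2+\log(1/\epsilon)$ and $|\theta|_*=(\sum_i\xi_i^2|\langle\theta,z_i\rangle|^q)^{1/q}$. Gaussian moment bounds give $\mathbb E|\gamma|_*\le\sqrt{qN}$. By (F3), the unit ball has a $1/(2e)$-net for $|\cdot|_*$ with log-cardinality at most $CqN$. For each net point $\theta'$, use (F1) to take an $\epsilon/2$-net of the sets
$$
I'=\{i:v_i+\langle\theta',z_i\rangle>1/2\},\qquad v\in U.
$$
Let $\mathcal C$ be the union of these nets. It has the stated size.

Given $y$ with parameters $(v,\theta)$, choose $\theta'$ with $|\theta-\theta'|_*\le1/(2e)$. By Markov's inequality, $|\langle\theta-\theta',z_i\rangle|\le1/2$ outside a set of $\nu$-measure at most $e^{-q}\le\epsilon/2$. Outside that set, $y_i>1$ implies $i\in I'$, and $i\in I'$ implies $y_i>0$. Any $I\in\mathcal C$ with $\nu(I\triangle I')\le\epsilon/2$ therefore has the required property. ∎

**Lemma A.3.** *If $s\in(0,1]$ and $\nu(\{y>-1/2\})\le s$ for every $y\in\mathcal Y$, then*
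$$
\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_i\varepsilon_i\xi_i\kappa(y_i)\Big|\le C\sqrt{Ns\log(e/s)}.
$$

*Proof.* For $j\ge0$ let $t_j=-2^{-j-1}$ and $\epsilon_j=16^{-j}s$. The vectors $(y-t_j)/(t_{j+1}-t_j)$ form a set of order $4^{j+2}N$. Lemma A.2 gives families $\mathcal C_j$, with $\log|\mathcal C_j|\le C4^jN\log(e/\epsilon_j)$, and sets $I_j=I_j(y)\in\mathcal C_j$ such that
$$
\nu(\{y>t_{j+1}\}\setminus I_j)+\nu(I_j\setminus\{y>t_j\})\le\epsilon_j.
$$
Put $B_j(y)=I_j\setminus\bigcup_{l<j}I_l$. Then $\nu(B_0(y))\le2s$, and for $j\ge1$,
$$
\nu(B_j(y))\le\nu(I_j\setminus\{y>t_j\})+\nu(\{y>t_j\}\setminus I_{j-1})\le17\epsilon_j.
$$
Once $\epsilon_j<\min_i\xi_i^2$, the set $I_j$ contains $\{y>0\}$. The disjoint sets $B_j(y)$ therefore cover every index at which $\kappa(y_i)\ne0$. The nonrandom family $\mathcal B_j=\{B_j(y):y\in\mathcal Y\}$ satisfies
$$
\log|\mathcal B_j|\le\sum_{l\le j}\log|\mathcal C_l|\le C4^j(j+1)N\log(e/s).
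$$

Let $Z_B$ be the supremum in Lemma A.1. Changing $\varepsilon_i$ changes $Z_B$ by at most $2\xi_i\mathbb I(i\in B)$, so $Z_B-\mathbb EZ_B$ is sub-Gaussian with variance proxy $\nu(B)$. Lemma A.1 and the sub-Gaussian maximal inequality give
$$
\mathbb E\max_{B\in\mathcal B_j}Z_B\le C\sqrt{N\epsilon_j}+\sqrt{34\epsilon_j\log|\mathcal B_j|}\le C2^{-j}\sqrt{(j+1)Ns\log(e/s)}.
$$
The supremum in the statement is at most $\sum_j\max_{B\in\mathcal B_j}Z_B$. Summing over $j$ proves the lemma. ∎

We return to Lemma 2.2. Let $\mathcal Y=\{(d^*(x_i)f(x_i))_i:f\in\mathcal G\}$, $N=D(u)$ and $\Sigma=\sup_{y\in\mathcal Y}\sum_i\xi_i^2T(y_i)$. We may assume $\Sigma>0$. The smoothed ramp is a mixture of ordinary ramps:
$$
T(y)=4\int_0^1t\,\kappa\Big(\frac{1-y}{t}-1\Big)dt.\tag{8}
$$
Indeed, as functions of $a=1-y$, both sides vanish for $a\le0$ and have derivative $2\max\{0,\min(a,2-a)\}$.

For fixed $t\in(0,1]$, the vectors $y^{(t)}=(1-y)/t-1$ form a set of order $N/t^2$. If $y_i^{(t)}>-1/2$, then $y_i<1-t/2$, and so $T(y_i)\ge t^2/4$. Hence Lemma A.3 applies with $s=\min(1,4\Sigma/t^2)$. Since $\sqrt{s\log(e/s)}\le C_\eta s^{1/2-\eta}$ on $(0,1]$, identity (8) gives
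$$
\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_i\varepsilon_i\xi_iT(y_i)\Big|\le C_\eta\sqrt N\int_0^1\Big(\frac{4\Sigma}{t^2}\Big)^{1/2-\eta}dt\le C_\eta\sqrt N\,\Sigma^{1/2-\eta}.\qquad∎
$$

### Proof of Lemma 2.3

Write $D=D(u)$. Suppose first that $D\le26$. Choose $x_0,x_1$ with $u\|K_{x_0}-K_{x_1}\|_K^2\ge2$, and put
$$
h=2(K_{x_0}-K_{x_1})/\|K_{x_0}-K_{x_1}\|_K^2.
$$
Then $h(x_0)-h(x_1)=2$ and $\|h\|_K^2\le2u$. Shifts of $\pm h$ and the constants $\pm1$ give all four sign patterns, so $m=1$ suffices.

Now let $D>26$ and $k=\lfloor(D-1)/2\rfloor$. By Definition 2.1, $uw_k^2\ge D-1-k\ge k>0$. Thus the supremum of the Gram determinants of $k+1$ vectors $K_x$ is positive, and it is finite because $C_K<\infty$. Choose $x_1',\dots,x_{k+1}'$ attaining at least half of this supremum.

Each $K_{x_i'}$ has squared distance at least $w_k^2/2$ from the span of the others. Otherwise, by the definition of $w_k$, replacing $x_i'$ by another point would more than double the determinant. The dual basis $h_i$, defined in the span of these vectors by $h_i(x_j')=\mathbb I(i=j)$, therefore satisfies
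$$
\|h_i\|_K^2\le2/w_k^2\le2u/k.
$$

For $l=\lfloor k/2\rfloor$ we get $\mathbb E\|\sum_{i\le l}\varepsilon_ih_i\|_K^2\le u$. Hence more than $2^{l-1}$ sign patterns on $x_1',\dots,x_l'$ are realized in $\mathcal F_{2u}$. By the Sauer–Shelah lemma, these patterns shatter a set of $m+1\ge l/2$ points. Since $l>(D-5)/4$, we have $m>(D-13)/8\ge D/26$. ∎

### Proof of Theorem 3.1

Dividing $R,g,\lambda,r,\tau,M_0$ and $M_2$ by $M_2$ leaves the estimator and the hypotheses unchanged. We may thus assume $M_2=1$, so that $|\delta|\le1$ and $\tau\le1\le M_0$. We first bound the localized empirical process.

**Lemma A.4.** *Let $a>0$, $N'\ge D(u)$ and $M_0^2N'/n\le2a$. For $\mathcal G=\{f\in\mathcal F_u:\mathcal E(f)\le a\}$,*
$$
\sup_{f\in\mathcal G}P(W\ell_f)^2\le8\omega(a),\qquad
\mathbb E\sup_{f\in\mathcal G}|(\mathbb P_n-P)W\ell_f|\le C_\alpha\sqrt{\omega(a)N'/n}.
$$

*Proof.* Write $\omega=\omega(a)$. If $\omega=1$, the first bound follows from $\ell_f\le2$ and $\mathbb EW^2\le1$. The second follows from symmetrization and Lemma 2.2 with $\xi_i=W_i$ and $\eta=1/4$.

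Suppose that $\omega<1$. Then $\alpha>0$ and $t_0:=a/\omega=\tau\omega^{1/\alpha}\le1$. Partition $\mathcal X$ into
$$
\mathcal X_0=\{|\delta|\le t_0\},\qquad \mathcal X_j=\{2^{j-1}t_0<|\delta|\le2^jt_0\}\quad(j\ge1).
$$
By (C2), $\ell_f\le2$ and $\mathcal E(f)\le a$, we have for all $j\ge0$ and $f\in\mathcal G$
$$
\mu(\mathcal X_j)\le m_j:=2^{1+j\alpha}\omega,\qquad P(\ell_f\mathbb I_{\mathcal X_j})\le s_j:=2^{1-j}\omega.
$$
Therefore $P(W\ell_f)^2\le2P\ell_f\le2\sum_js_j=8\omega$.

For the second bound, let
$$
\mathfrak R_j=\mathbb E\sup_{f\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_iW_i\ell_f(X_i)\mathbb I_{\mathcal X_j}(X_i)\Big|.
$$
Symmetrization, the contraction principle and $|W|\le M_0$ give
$$
\mathbb E\sup_{f\in\mathcal G}\mathbb P_n(W^2\ell_f\mathbb I_{\mathcal X_j})\le s_j+2M_0\mathfrak R_j.
$$
Apply Lemma 2.2 conditionally on the data, with $\xi_i=W_i\mathbb I_{\mathcal X_j}(X_i)$ and $\eta=1/\{8(1+\alpha)\}$. By Hölder's inequality and $(m_j/s_j)^\eta=2^{j/8}$,
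$$
\mathfrak R_j\le C_\alpha\sqrt{N'/n}\;m_j^\eta\,(s_j+2M_0\mathfrak R_j)^{1/2-\eta}
\le C_\alpha2^{j/8}\sqrt{N'/n}\,\sqrt{s_j+2M_0\mathfrak R_j}.
$$
Solving this quadratic inequality yields
$$
\mathfrak R_j\le C_\alpha2^{j/4}\big(\sqrt{s_jN'/n}+M_0N'/n\big).
$$

Only strata with $\mu(\mathcal X_j)>0$ contribute, and for these $2^{j-1}t_0\le1$. Thus $s_j=a/(2^{j-1}t_0)\ge a\ge M_0^2N'/(2n)$, which gives $M_0N'/n\le\sqrt{2s_jN'/n}$. Consequently
$$
\mathfrak R_j\le C_\alpha2^{-j/4}\sqrt{\omega N'/n}.
$$
By symmetrization, the expected supremum in the lemma is at most $2\sum_j\mathfrak R_j$. ∎

To prove the theorem, define
$$
Q(f)=\frac\lambda2\|h\|_K^2+\mathcal E(f),\qquad Q_n(f)=\frac\lambda2\|h\|_K^2+\mathbb P_nW\ell_f.
$$
By (2), $Q_n$ differs from (1) by a term that does not depend on $f$. For $H\ge1$, let
$$
Z_H=\sup\{|Q_n(f)-Q(f)|:Q(f)\le Hr\}.
$$
By (3) and (4), Lemma A.4 applies with $a=Hr$, $u=2Hr/\lambda$ and $N'=2HN$. Since $\omega(Hr)\le H^\vartheta\omega(r)$, it gives $\mathbb EZ_H\le C_\alpha H^{(1+\vartheta)/2}r$.

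Apply (F4) with $x=\sqrt HN$, $v=8H^\vartheta\omega(r)$ and $B=2M_0$. By (4), the two deviation terms are at most $CH^{\vartheta/2+1/4}r$ and $CH^{1/2}r$. Hence
$$
P\big(Z_H>C_\alpha H^{(1+\vartheta)/2}r\big)\le e^{-\sqrt HN}.
$$
Because $\vartheta<1$, there is $H_0\ge16$, depending only on $\alpha$, such that the threshold in this display is at most $Hr/4$ for all $H\ge H_0$.

Use this bound at $H=2^kH_0L$ for $k\ge0$. Since $N\ge1$ and $4\cdot2^{k/2}\ge k+4$, the failure probabilities sum to at most $e^{-2\sqrt LN}$. Outside the failure event, taking for each $f$ the least $k$ with $Q(f)\le2^kH_0Lr$ shows that
$$
|Q_n(f)-Q(f)|\le\tfrac12Q(f)+\tfrac14H_0Lr\qquad\text{for all }f.\tag{9}
$$
If $Q_n(\hat f)\le\inf_fQ_n(f)+r$, then (9) implies
$$
\Delta\mathcal R(\operatorname{sign}\hat f)\le Q(\hat f)\le3\mathcal A(\lambda)+2r+H_0Lr\le(5+H_0)Lr.
$$
Integrating the tail bound over $L$ gives the bound in expectation. ∎

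### Proof of Proposition 3.2

The excess risk is at most $M_2$, and $n\lambda_n\to\infty$. By enlarging $\tilde c$, we may therefore assume that $t\le n$ and $n\lambda_nM_2\ge2M_0^2C_K^2$. For a constant $B\ge\max(1,c)$, take
$$
r=B\{\lambda_n^\beta+(t/n)^\zeta\},\qquad N=2t+C_K^2r/\lambda_n.
$$
Then $\mathcal A(\lambda_n)\le r$ and $N\ge\max\{t,D(r/\lambda_n)\}$. Since $n\lambda_n^{1+\beta(1-\vartheta)}=1$,
$$
nr^{2-\vartheta}\ge\max\{Bt,\ B^{1-\vartheta}r/\lambda_n\},\qquad nr\ge Bt.
$$
Both inequalities in (4) hold when $B$ is large enough. Theorem 3.1 with $L=1$ gives the result. ∎

### Proof of Theorem 3.3

Write $r=r_n$, $u=u_n$, $\omega=\omega(r_n)$ and $N=D(u_n)$. Equation (5) is the first part of (4) with equality. Together with the first part of (6), it implies the second part of (4). The upper bound follows from Theorem 3.1.

For the lower bound we use Assouad's method. Take $x_0,\dots,x_m$ from Lemma 2.3, and put
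$$
v=\omega/52,\qquad a=r/\omega\le M_2.
$$
Let $\mu$ have mass $1-v$ at $x_0$ and mass $v/m$ at each other point. For $s\in\{1,-1\}^m$, set $\delta_s(x_0)=M_2$ and $\delta_s(x_i)=s_ia$ for $i\ge1$. Define $P_s$ by
$$
R=g(X)+M_2AY/2,
$$
where $Y\in\{1,-1\}$, $\mathbb E(Y\mid X)=\delta_s(X)/M_2$, and $A$ is a uniform sign independent of $(X,Y)$. The treatment contrast under $P_s$ is $\delta_s$.

We check that $P_s\in\mathcal P$. Since $|S|=M_2$, condition (C1) holds. Condition (C2) holds because $v\le\omega\le(a/\tau)^\alpha$ and $\tau\le M_2$. The constant function 1 has excess $T$-risk at most $2va\le r$, while Lemma 2.3 provides a function in $\mathcal F_{2u}$ with excess $T$-risk zero. Hence
$$
\mathcal A(\lambda)\le\min(r,\lambda u)\le\psi(\lambda).
$$
The last inequality follows from the monotonicity of $\psi$ when $\lambda\ge\lambda_n$, and from that of $\psi(\lambda)/\lambda$ when $\lambda\le\lambda_n$.

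If $s$ and $s'$ differ in one coordinate, the Hellinger affinity of $P_s$ and $P_{s'}$ is
$$
1-\frac vm\Big(1-\sqrt{1-a^2/M_2^2}\Big)\ge1-\frac{va^2}{mM_2^2}=1-\frac{N}{52mn}\ge1-\frac1{2n}.
$$
The affinity of the $n$-fold products is thus at least $1/2$. The two error probabilities of any test sum to at least half the squared affinity, and hence to at least $1/8$.

Under the uniform prior on $s$, any estimated rule therefore errs at each $x_i$, $i\ge1$, with probability at least $1/16$. Each such error costs $va/m$. The average excess risk is at least $va/16=r/832$. ∎

### Proof of Proposition 3.4

Here $u_n=c^{1/\beta}r_n^{-(1-\beta)/\beta}\to\infty$. By Theorem 3.3 and (7), it suffices to find the order of $D(u)$ for large $u$. We use the identity
$$
\sup_x\operatorname{dist}(K_x,V)=\sup\{\|h\|_\infty:h\perp V,\ \|h\|_K\le1\}.\tag{10}
$$

(a) We have $w_k=1$ for $k<p$ and $w_k=0$ for $k\ge p$. Thus $D(u)=1+\min(p,u)$, and (7) gives the result.

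(b) By (10), $w_k$ is the $(k+1)$st Gelfand number of the embedding $\mathcal H_K\to C(\mathcal X)$. It equals the approximation number, because the domain is a Hilbert space. For $H^s$ with $s>p/2$, these numbers have order $(k+1)^{-s/p+1/2}$ (Edmunds and Triebel 1996, Section 3.3; Vybíral 2008). Hence $D(u)\asymp u^\rho$, and (7) becomes $r_n^{2-\vartheta+\rho(1-\beta)/\beta}\asymp1/n$.

(c) Let $K(x,x')=\exp(-\sigma^2\|x-x'\|^2)$, and let $B$ denote constants depending on $\sigma$ and $\mathcal X$. The functions
$$
e_{\mathbf j}(x)=\{(2\sigma^2)^{|\mathbf j|}/\mathbf j!\}^{1/2}\,x^{\mathbf j}e^{-\sigma^2\|x\|^2},\qquad\mathbf j\in\mathbb N_0^p,
$$
form an orthonormal basis of $\mathcal H_K$ (Steinwart et al. 2006). For $l\ge1$, those with $|\mathbf j|\le l$ span a space $V_l$ of dimension $k_l=\binom{l+p}p\asymp l^p$. Therefore
$$
w_{k_l}^2\le\sup_xe^{-2\sigma^2\|x\|^2}\sum_{j>l}\frac{(2\sigma^2\|x\|^2)^j}{j!}\le\frac{B^l}{l!}.
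$$

Conversely, if $\dim V<k_l$, there is a unit vector $h\in V_l$ orthogonal to $V$. Write $h(x)=q(x)e^{-\sigma^2\|x\|^2}$ with $\deg q\le l$. Expanding $q$ in the tensor Chebyshev polynomials of a cube inside $\mathcal X$ shows that its monomial coefficients satisfy $|q_{\mathbf j}|\le B^l\|h\|_\infty$. Thus
$$
1=\sum_{|\mathbf j|\le l}q_{\mathbf j}^2\,\mathbf j!\,(2\sigma^2)^{-|\mathbf j|}\le B^l\,l!\,\|h\|_\infty^2.
$$
By (10), $w_k^2\ge1/(B^ll!)$ for every $k<k_l$.

Take $l\sim2\log u/\log\log u$ in the upper bound and $l\sim\log u/(2\log\log u)$ in the lower bound. Stirling's formula gives $D(u)\asymp(\log u/\log\log u)^p$. By (3) and (7), $r_n$ lies between two negative powers of $n$. So $\log u_n\asymp\log n$, and (7) completes the proof. ∎

### Proof of Proposition 4.1

By a union bound, (9) holds for all of $g_1,\dots,g_J$ with probability at least
$$
1-Je^{-2\sqrt LN}\ge1-e^{-\sqrt LN}.
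$$
The quantity $Q_n(f)$ is affine in $g$, and $Q(f)$ does not depend on $g$. On this event, (9) therefore holds throughout the convex hull, and in particular for $\hat g$. The rest of the proof of Theorem 3.1 is unchanged. ∎

### Proof of Proposition 4.2

Normalize $M_2=1$. Up to a term common to all rules, the criterion for $d_j$ is $\mathbb P_nY_j$, where $Y_j=W\mathbb I\{d_j(X)\ne d^*(X)\}$ has mean $e_j=\Delta\mathcal R(d_j)$. For $L\ge1$ put $a_j=\max(e_j,Lr)$. Then
$$
PY_j^2\le\mu(d_j\ne d^*)\le2\omega(a_j).
$$
This is immediate when $\omega(a_j)=1$. Otherwise, use $\mu(d_j\ne d^*)\le(t/\tau)^\alpha+a_j/t$ with $t=a_j/\omega(a_j)$.

Bernstein's inequality and (4) give, for an absolute constant $c_0>0$,
$$
P(|\mathbb P_nY_j-e_j|>a_j/2)\le2\exp\Big[-c_0\min\Big\{\frac{na_j^2}{\omega(a_j)},\frac{na_j}{M_0}\Big\}\Big]\le2e^{-c_0LN}.
$$
With probability at least $1-e^{-(c_0L-1)N}$, none of these $J$ events occurs. In that case $\Delta\mathcal R(\hat d)\le3\min_je_j+2Lr$. Integrating over $L$ proves the proposition. ∎
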